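# *Aligned, by vote*: How a Mean Anchor Divides Its Dimensions among Partially Shared Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

AnchorNCE aligns $M$ modalities with their normalized mean and spreads only that mean over the sphere. Its existing guarantee concerns a latent factor present in every modality. We ask what it learns when each factor is present in only some of them. For every pattern of sharing among independent continuous factors, we determine the form of all global minimizers of the population loss, provided the dimension is large and the uniformity weight exceeds an explicit constant.

The minimizers split the embedding space *exactly* into orthogonal subspaces, one per retained factor, and the anchor is uniform on a product of spheres. The modalities select these factors as voters would: the variance shares maximize a sum of square roots, with one term per modality. When the optimal shares are unique and rational, the subspace dimensions are exactly their Sainte-Laguë apportionment. A purely private factor can receive a fifth of the embedding, and the most widely shared factor can receive nothing.

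## 1. Introduction

Vo et al. [1] learn shared representations with AnchorNCE, a contrastive loss whose cost is linear in the number of modalities. One motivation for its mean anchor is that an anchor tied to a single modality can miss what the other modalities share. Their analysis, however, has one factor common to all modalities and otherwise only private factors.

Consider a caption that describes both the frames and the soundtrack of a clip, where the frames and soundtrack are unrelated. Nothing is common to all three, so informative encoders cannot be perfectly aligned. *Which factors then enter the anchor, and how much of it does each receive?*

**Contributions.**

1. **Geometry.** Every minimizer stores the factors it retains in orthogonal subspaces and does not depend on the others at all. The loss is not given the sharing pattern and has no orthogonality penalty (Proposition 1).
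2. **Allocation.** A concave program determines the variance shares, and a classical apportionment method determines the dimensions (Section 3, Proposition 1).
3. **Stability.** Leakage is bounded linearly by the excess loss, with a constant independent of the dimension. A batch of size $B$ adds $O(1/B)$ (Proposition 2).

We also show that the unnormalized alignment–entropy surrogate selects factors by a different rule (Proposition 3).

## 2. Background and Related work

### 2.1 Contrastive learning with a mean anchor

Let $g_1,\dots,g_M$ be encoders with unit-norm outputs in $\mathbb R^d$, where $M\ge2$. Put
$$S=\sum_m g_m(x_m),\qquad R=|S|,\qquad a=S/R,\qquad \beta=1/\tau .$$
As in [1], we require $S\ne0$ almost surely. Since $\sum_m g_m\cdot a=R$, AnchorNCE with temperature $\tau$, weight $\lambda$ and batch size $B$ equals, up to an additive constant,
$$L_B(g)=-\frac{\beta}{M}\,\mathbb ER+\lambda\,\mathbb E\log\frac1B\sum_{j=1}^Be^{\beta a^1\cdot a^j}.$$
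Its limit as $B\to\infty$ [1, Proposition 1] is
$$L(g)=-\frac{\beta}{M}\,\mathbb ER+\lambda U,\qquad U=\mathbb E_a\log\mathbb E_{a'}e^{\beta a\cdot a'}.$$
Here $a',a^1,a^2,\dots$ are independent copies of $a$. Mean anchors appeared earlier in CentroBind [2], and the decomposition into alignment and uniformity is due to Wang and Isola [3].

### 2.2 Identifiability under partial sharing

The block-identifiability proofs in [1, 4, 5] exhibit encoders that optimize both terms of a surrogate loss simultaneously. The closest work on partial sharing is by Yao et al. [6]. They allow dependent factors and identify the content of every subset of views, using an alignment term and a coordinate selector for each subset, so that perfect alignment is again attainable. Han et al. [7] prove subspace identification for nonlinear multi-view CCA.

We study a single joint loss whose two terms generally cannot both be optimal. The task is to determine the compromise between them.

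### 2.3 Variance bounds and collective choice

Our first alignment bound uses the variance-drop argument of Madiman and Barron [8], based on the Hoeffding–Efron–Stein decomposition [9]. Kela et al. [10] give the related decomposition of covariances generated by independent latent sources. The program in Section 3 is a mixing rule for approval preferences in the sense of [11], with the $\alpha$-fair welfare of [12] at $\alpha=1/2$. For apportionment, see [13].

## 3. The square-root rule

Let $\mathcal F$ be a family of distinct nonempty subsets of $[M]$ that covers $[M]$. Each $F\in\mathcal F$ represents a factor observed by exactly the modalities in $F$. For a probability vector $\pi$ on $\mathcal F$, the share visible to modality $m$ is $v_m(\pi)=\sum_{F\ni m}\pi_F$. Define
$$W=\max_\pi\ \sum_{m=1}^M\sqrt{v_m(\pi)},$$
and let $\mathcal P$ be the set of maximizers.

By strict concavity, all maximizers have the same vector $v^*$. Its entries are positive because the square root has infinite slope at zero. Set
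$$z_m=\frac1{W\sqrt{v_m^*}},\qquad z(F)=\sum_{m\in F}z_m,\qquad Z=z([M]).$$
At $\pi\in\mathcal P$, the derivative of the objective in $\pi_F$ is $Wz(F)/2$, and $\sum_F\pi_Fz(F)=\sum_mz_mv_m^*=1$. The optimality conditions are therefore
$$z(F)\le1\quad\text{for all }F\in\mathcal F,\qquad\text{with equality if }\pi_F>0. \tag{1}$$
Also $\sum_m1/z_m=W^2$.

Call $F$ *tight* if $z(F)=1$, and let $\mathcal T$ be the family of tight sets. Then $\mathcal P$ consists exactly of the nonnegative vectors supported on $\mathcal T$ with $v(\pi)=v^*$, since such vectors automatically sum to one.

We will assume that $\lambda$ exceeds
$$\lambda_0=\frac{W(Z-1)}{2M}.$$
We have $1\le Z\le M$ and $W\le M$, and $W=M$ forces $Z=1$. Thus $0\le\lambda_0<(M-1)/2$. For $M\le3$ the assumption covers all $\lambda\ge1$, and hence every weight used in [1].

Finally, a *Sainte-Laguë apportionment* of $d$ according to $\pi$ is a vector of nonnegative integers $(d_F)_{F\in\operatorname{supp}\pi}$ with sum $d$ that minimizes
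$$\chi=\sum_{F\in\operatorname{supp}\pi}\frac{(d_F-\pi_Fd)^2}{\pi_F}.$$

## 4. AnchorNCE under partial sharing: formal guarantees

### 4.1 Assumptions on the data

**Assumption 1 (Partial sharing).** The factors $(s_F)_{F\in\mathcal F}$ are independent random vectors with densities. Each $x_m$ is a diffeomorphic image of $(s_F)_{F\ni m}$. Encoders range over all measurable maps.

Taking $\mathcal F=\{[M],\{1\},\dots,\{M\}\}$ gives the shared–private pattern of [1].

### 4.2 Structure of the minimizers

**Definition 1 (Block encoders).** Choose a family $\mathcal A\subseteq\mathcal F$ and an orthogonal decomposition $\mathbb R^d=\bigoplus_{F\in\mathcal A}V_F$ with $d_F=\dim V_F\ge1$. Let $\theta_F$ be a function of $s_F$ that is uniformly distributed on the unit sphere of $V_F$. *Block encoders* satisfy, almost surely,
$$g_m=\sum_{F\in\mathcal A,\ F\ni m}\alpha_{mF}\,\theta_F,\qquad \alpha_{mF}\ge0,\qquad \sum_F\alpha_{mF}^2=1,$$
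with constant coefficients $\alpha_{mF}$.

Such maps $\theta_F$ exist because $s_F$ has a density. Writing $A_F=\sum_{m\in F}\alpha_{mF}$, block encoders have
$$R^2=\sum_FA_F^2,\qquad a=\sum_F\sqrt{p_F}\,\theta_F,\qquad p_F=A_F^2/R^2.$$
We put $p_F=d_F=0$ outside $\mathcal A$.

**Proposition 1 (Global minimizers).** Fix $\mathcal F$, $\tau>0$ and $\lambda>\lambda_0$. There are $d_0$ and $C$ such that the following hold for all $d\ge d_0$.

1. $L$ attains its minimum. Every minimizer consists of block encoders, with $\alpha_{mF}>0$ whenever $m\in F\in\mathcal A$.
2. For every minimizer there is $\pi\in\mathcal P$ such that $\mathcal A\subseteq\operatorname{supp}\pi$ and, for all $F$,
$$|p_F-\pi_F|\le Cd^{-3/2},\qquad |d_F-\pi_Fd|\le C.$$
3. If $\mathcal P=\{\pi\}$, then $\mathcal A=\operatorname{supp}\pi$ and $(d_F)$ minimizes $\chi$ to within $C/d$. If $\pi$ is also rational, then $(d_F)$ is exactly a Sainte-Laguë apportionment.

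Thus every modality that observes a retained factor yields the same code $\theta_F$ by a linear projection and rescaling. That code is independent of all other factors.

Some lower bound on $\lambda$ is necessary. Block encoders have $L\ge-\beta W/M$ by (5) and (6) below. Identical constant encoders have $L=\beta(\lambda-1)$, which is smaller when $\lambda<1-W/M$.

For arbitrary encoders, define
$$e_m=g_m-\sum_{F\in\mathcal T,\ F\ni m}\big(\mathbb E[g_m\mid s_F]-\mathbb Eg_m\big),\qquad \sigma_F=\mathbb E\big|\mathbb E[a\mid s_F]-\mathbb Ea\big|^2.$$
The residual $e_m$ contains the mean of $g_m$, all its dependence on non-tight factors, and all interactions between factors. The number $\sigma_F$ is the anchor variance explained by $s_F$. It equals $p_F$ for block encoders.

**Proposition 2 (Stability).** In the setting of Proposition 1, any encoders with excess loss $\eta=L(g)-\min L$ satisfy
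$$\sum_m\mathbb E|e_m|^2\le C\eta,\qquad \operatorname{dist}(\sigma,\mathcal P)^2\le C(\eta+d^{-3}).$$
Both bounds also hold with $\eta$ replaced by $L_B(g)-\inf L_B+1/B$. The constant depends on neither $d$ nor $B$.

### 4.3 The entropy surrogate

The identifiability result in [1] concerns the objective
$$\frac1M\sum_m\mathbb E|g_m-\tilde a|^2-\lambda\operatorname{Ent}(\tilde a),\qquad \tilde a=S/M,$$
where $\operatorname{Ent}$ is differential entropy. There, a global factor exists and outputs lie in a cube. With unconstrained outputs and no global factor, this objective behaves differently from $L$.

**Proposition 3 (The surrogate selects by plurality).** Suppose $k=\max_{F\in\mathcal F}|F|<M$. For all $d\ge1$ and $\lambda>0$, the surrogate attains its minimum over square-integrable $\mathbb R^d$-valued encoders. Every minimizer depends only on factors with $|F|=k$.

All proofs are in Appendix A.

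## 5. Examples

In each example, every modality has a private factor in addition to those listed. The shares can be checked using (1).

| $M$ | Shared factors | Nonzero shares | $\lambda_0$ |
|---|---|---|---|
| any | $[M]$ and any others | $\pi_{[M]}=1$ | $0$ |
| 2 | none | $\pi_1=\pi_2=1/2$ | $\sqrt2/4$ |
| 3 | $12$ | $\pi_{12}=4/5,\ \pi_3=1/5$ | $\sqrt5/6$ |
| 3 | $12,\,13$ | $1/2$ each | $\sqrt2/6$ |
| 3 | $12,\,13,\,23$ | $1/3$ each | $\sqrt6/12$ |
| 6 | $12,\,13,\,14,\,25,\,26$ | $1/4$ on each pair except $12$ | $(6+\sqrt2)/12$ |

**A private factor can be retained.** In the third row, the factor private to modality 3 occupies a subspace whose dimension is the integer nearest to $d/5$. This holds for every $\lambda>\lambda_0$ once $d$ is large. The surrogate discards this factor.

**The most widely shared factor can be discarded.** Take $M=14$ and the sets
$$\{1,2,3,4\},\qquad \{1,2,j\}\ \ (5\le j\le9),\qquad \{3,4,j\}\ \ (10\le j\le14).$$
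Each triple receives $1/10$, because
$$z(\{1,2,3,4\})=\frac{4\sqrt2}{2\sqrt2+\sqrt{10}}<1.$$
Minimizers of $L$ contain no information about the four-way factor, whereas minimizers of the surrogate depend on that factor alone.

## 6. Conclusion

Under partial sharing, AnchorNCE selects factors by a square-root rule, separates them linearly, and apportions dimensions among them.

The exact classification concerns global minimizers of the population loss, with independent, noiseless factors. The threshold $d_0$ depends on $\mathcal F$, $\tau$ and $\lambda$, and we do not claim that it is of practical size. The codes $\theta_F$ need not be injective: each subspace carries only its own factor, but may not carry all of it. Noisy sharing and the exact geometry at a fixed batch size remain open.

## Appendix A. Proofs

Positive constants $c,C$ depend only on $\mathcal F,\tau,\lambda$. We write $\|h\|^2=\mathbb E|h|^2$ and use $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Put
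$$\mu=\mathbb Ea,\qquad q=|\mu|^2,\qquad \Sigma=\mathbb E\,aa^\top,\qquad \bar R=\mathbb ER.$$
Then $\mathbb E(a\cdot a')^2=\|\Sigma\|_{\rm HS}^2\ge1/d$.

### A.1 Auxiliary results

**Orthogonal decomposition.** Every square-integrable $h$ has an orthogonal expansion $h=\sum_{J\subseteq\mathcal F}h_J$, where $h_J$ depends only on $(s_F)_{F\in J}$ and has mean zero in each of these variables [9]. Let $\cap J$ be the intersection of the sets in $J$, with $\cap\emptyset=[M]$. Then
$$\mathbb E[h\mid x_m]=\sum_{J:\ m\in\cap J}h_J.$$
In particular, $g_{mJ}=0$ unless $m\in\cap J$. For components of $g_m$ and $S$, we abbreviate the index $\{F\}$ to $F$.

If $|J|\ge2$, then $\cap J$ is a proper subset of a member of $\mathcal F$. By (1), there is therefore $\gamma>0$ such that
$$z(\cap J)\le1-\gamma\quad\text{unless }J=\emptyset\text{ or }J=\{F\}\text{ with }F\in\mathcal T. \tag{2}$$

**Spherical averages.** For $\theta$ uniform on the unit sphere of $\mathbb R^n$ and $y\ge0$, let $\ell_n(y)=\log\mathbb Ee^{\sqrt y\,\theta_1}$. Let $j_k$ be the positive zeros of the Bessel function $J_{n/2-1}$. The product formula and Rayleigh's sums [14, Chapter 15] state that
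$$\ell_n(y)=\sum_k\log(1+y/j_k^2),\qquad \sum_kj_k^{-2}=\frac1{2n},\qquad \sum_kj_k^{-4}=\frac1{2n^2(n+2)}.$$
Also $\sum j_k^{-6}\le(\sum j_k^{-2})(\sum j_k^{-4})$. Consequently,
$$0\le\ell_n'\le\ell_n'(0)=\frac1{2n},\qquad |\ell_n''|\le\frac1{2n^3},\qquad \ell_n(y)=\frac y{2n}-\frac{y^2}{4n^3}+O(n^{-4}), \tag{3}$$
where the last estimate is uniform for bounded $y$. Block encoders have
$$U=H(p):=\sum_{F\in\mathcal A}\ell_{d_F}(\beta^2p_F^2).$$

The next lemma compares an arbitrary anchor with a product of spheres. Its quantity $D$ is a squared maximum mean discrepancy [15].

**Lemma 1.** Let $(\Pi_F)$ be at most $|\mathcal F|$ nonzero orthogonal projections with sum $I$ and ranks $d_F$. Put $y_F=|\Pi_Fa|^2$ and $p_F=\mathbb Ey_F$, and assume $p_F\le2d_F/d$. Let $b=\sum_F\sqrt{p_F}\,\theta_F$, where the $\theta_F$ are independent uniform unit vectors in the ranges of the $\Pi_F$. Define
$$D=\sum_{j\ge1}\frac{\beta^j}{j!}\big|\mathbb Ea^{\otimes j}-\mathbb Eb^{\otimes j}\big|^2.$$
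Then
$$U\ge H(p)+\big(1-C\|\Sigma\|_{\rm HS}\big)D-Cd^{-2}\sum_F\operatorname{Var}y_F.$$
Moreover, $D\ge\beta q+\frac{\beta^2}2\|\Sigma-\mathbb E\,bb^\top\|_{\rm HS}^2$, and $D=0$ only if $a$ and $b$ have the same law.

*Proof.* The last assertions follow by keeping the terms $j=1,2$, and because moments determine bounded distributions.

Put $V=\sum_F\operatorname{Var}y_F$, $G(a)=\mathbb E_{a'}e^{\beta a\cdot a'}$ and $G_0(a)=\mathbb E_be^{\beta a\cdot b}$. Then $G_0=e^{\psi(y)}$, where
$$\psi(y)=\sum_F\ell_{d_F}(\beta^2p_Fy_F),\qquad \psi(p)=H(p).$$
By (3), the first derivatives of $\psi$ are $O(d^{-1})$ and its second derivatives are $O(d^{-2})$. Since $\mathbb Ey=p$, Taylor's theorem gives
$$\mathbb EG_0\ge e^{H(p)}-Cd^{-2}V,\qquad \operatorname{Var}G_0\le Cd^{-2}V.$$
Expanding the exponentials gives $D=\mathbb EG-2\mathbb EG_0+e^{H(p)}$. Hence
$$\mathbb EG\ge e^{H(p)}+D-Cd^{-2}V.$$
We have $1\le\mathbb EG\le1+C\,\mathbb E|a\cdot a'|$ and $0\le H(p)\le\beta^2/d$. Thus $\mathbb EG$ and $e^{H(p)}$ both lie in $[1,1+C\|\Sigma\|_{\rm HS}]$. By the mean value theorem,
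$$\log\mathbb EG\ge H(p)+(1-C\|\Sigma\|_{\rm HS})D-Cd^{-2}V.$$

Now let $\phi(a)=\bigoplus_{j\ge1}\sqrt{\beta^j/j!}\,a^{\otimes j}$. Then $G(a)-G_0(a)=\langle\phi(a),\mathbb E\phi(a')-\mathbb E\phi(b)\rangle$, so
$$\mathbb E(G-G_0)^2\le D\,\big\|\mathbb E\,\phi(a)\otimes\phi(a)\big\|_{\rm HS}=D\sqrt{\mathbb E(e^{\beta a\cdot a'}-1)^2}\le CD\|\Sigma\|_{\rm HS}.$$
It follows that $\operatorname{Var}G\le Cd^{-2}V+CD\|\Sigma\|_{\rm HS}$. Since $e^{-\beta}\le G\le e^\beta$, Taylor's theorem gives $U=\mathbb E\log G\ge\log\mathbb EG-C\operatorname{Var}G$. This proves the lemma. ∎

We also need an elementary relative of the orthogonalization theorem in [16].

**Lemma 2.** Let $T_1,\dots,T_n$ be positive semidefinite matrices with $\rho I\preceq\sum_iT_i\preceq2I$, where $\rho>0$. Put $\omega=\sum_{i\ne j}\operatorname{tr}(T_iT_j)$. There are orthogonal projections $\Pi_i$, possibly zero, with sum $I$ and
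$$\sum_i\operatorname{tr}\big((I-\Pi_i)T_i\big)\le C_{n,\rho}\,\omega.$$

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $\Pi_1$ be the spectral projection of $T_1$ for eigenvalues at least $\rho/2$. Put $P=I-\Pi_1$ and $T'=\sum_{i\ge2}T_i$.

Since $\Pi_1\preceq(2/\rho)T_1$, we have $\operatorname{tr}(\Pi_1T')\le2\omega/\rho$. Also $PT'P\succeq(\rho/2)P$. Evaluating $\operatorname{tr}(T_1T')$ in an eigenbasis of $T_1$ therefore gives $\operatorname{tr}(PT_1)\le2\omega/\rho$.

For distinct $i,j\ge2$,
$$\operatorname{tr}(PT_iPT_j)=\|T_i^{1/2}PT_j^{1/2}\|_{\rm HS}^2\le2\operatorname{tr}(T_iT_j)+4\operatorname{tr}(\Pi_1T_i)\le(2+8/\rho)\,\omega.$$
Apply the induction hypothesis to the matrices $PT_iP$ on the range of $P$, with $\rho/2$ in place of $\rho$. The conclusion follows from
$$\operatorname{tr}((I-\Pi_i)T_i)=\operatorname{tr}(\Pi_1T_i)+\operatorname{tr}((P-\Pi_i)PT_iP).\qquad∎$$

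### A.2 Proof of Proposition 1

Let $\eta=L(g)-\inf L$. We assume that $d$ is large and that $\eta\le\eta_0$ for a small constant $\eta_0$. The symbol $o(1)$ denotes a quantity tending to zero, uniformly in $g$, as $d\to\infty$ and $\eta\to0$.

**Step 1. Locate the optimal value.**

Fix $\pi\in\mathcal P$ and integers $d_F=\pi_Fd+O(1)$ on its support, with sum $d$. Take block encoders with $\alpha_{mF}=\sqrt{\pi_F/v_m^*}$. By (1), $A_F=W\sqrt{\pi_F}$, so $R=W$ and $p=\pi$. We have
$$\sum_F\frac{\pi_F^2}{d_F}-\frac1d=\sum_F\frac{(\pi_F-d_F/d)^2}{d_F}=\frac\chi{d^3}+O(d^{-4}),\qquad \sum_F\frac{\pi_F^4}{d_F^3}=\frac1{d^3}+O(d^{-4}).$$
By (3), the loss of these encoders is
$$-\frac{\beta W}M+\lambda H(\pi)=-\frac{\beta W}M+\lambda\ell_d(\beta^2)+\frac{\lambda\beta^2\chi}{2d^3}+O(d^{-4}). \tag{4}$$

For arbitrary encoders, Cauchy–Schwarz and (1) give
$$\begin{aligned}\bar R=\sum_m\mathbb E[a\cdot g_m]&\le\sum_m\big\|\mathbb E[a\mid x_m]\big\|\le W\Big(\sum_Jz(\cap J)\|a_J\|^2\Big)^{1/2}\\&\le W\sqrt{1+(Z-1)q}\le W+M\lambda_0q.\end{aligned}\tag{5}$$
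A centered variable $X$ with $|X|\le2$ satisfies $\log\mathbb Ee^{\beta X}\ge c\,\mathbb EX^2$. Apply this to $X=a\cdot(a'-\mu)$, conditionally on $a$. Since $\mathbb EX^2=\|\Sigma\|_{\rm HS}^2-\mu^\top\Sigma\mu$, we obtain
$$U\ge\beta q+c\big(\|\Sigma\|_{\rm HS}^2-q\big)_+. \tag{6}$$
Combining (4)–(6) with $\lambda>\lambda_0$ and $\ell_d(\beta^2)\le\beta^2/(2d)$ yields
$$q+\|\Sigma\|_{\rm HS}^2+|\bar R-W|\le C(\eta+1/d)=o(1). \tag{7}$$

**Step 2. Show that near-minimizers are nearly additive in the tight factors.**

For $m\in F\in\mathcal T$, set $\alpha_{mF}=\|g_{mF}\|$ and $A_F=\sum_{m\in F}\alpha_{mF}$. Define the quadratic form
$$Q(\alpha)=\sum_{F\in\mathcal T}\Big(\sum_{m\in F}\frac{\alpha_{mF}^2}{z_m}-A_F^2\Big)=\sum_{F\in\mathcal T}\sum_{m\in F}\frac{(\alpha_{mF}-z_mA_F)^2}{z_m}$$
and the defect
$$\delta=\operatorname{Var}R+\sum_m\|e_m\|^2+\sum_{F\in\mathcal T}\big(A_F^2-\|S_F\|^2\big).$$
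Every term of $\delta$ is nonnegative. Since $W^2=\sum_m\|g_m\|^2/z_m$,
$$W^2-\bar R^2=\operatorname{Var}R+\sum_JQ_J,\qquad Q_J=\sum_m\frac{\|g_{mJ}\|^2}{z_m}-\|S_J\|^2.$$
The terms $J=\{F\}$ with $F\in\mathcal T$ sum to $Q(\alpha)+\sum_F(A_F^2-\|S_F\|^2)$. In particular, $|W^2-\bar R^2|\le Q(\alpha)+C\delta$.

For every other nonempty $J$, Cauchy–Schwarz, (2) and $z_m\le1$ give $Q_J\ge\gamma\sum_m\|g_{mJ}\|^2$.

For $J=\emptyset$, use $\sum_m|\mathbb Eg_m|^2/z_m\ge|\mathbb ES|^2/Z$ and $Z\ge1$. For $0<t<1$, these give
$$Q_\emptyset\ge t\sum_m|\mathbb Eg_m|^2-(Z-1+t)|\mathbb ES|^2.$$
Furthermore, $\mathbb ES=\bar R\mu+\mathbb E[(R-\bar R)a]$, so
$$|\mathbb ES|^2\le(1+t)\bar R^2q+(1+1/t)\|\Sigma\|_{\rm HS}\operatorname{Var}R.$$
Let $\lambda_1=(\lambda_0+\lambda)/2$, and fix $t$ so small that $(Z-1+t)(1+t)W^2<2MW\lambda_1$. Summing the estimates and using (7), we obtain
$$W^2-\bar R^2\ge Q(\alpha)+c\delta-2MW\lambda_1q. \tag{8}$$

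Dividing by $W+\bar R=2W+o(1)$ gives
$$\frac\beta M(W-\bar R)\ge c\big(Q(\alpha)+\delta\big)-(1+o(1))\lambda_1\beta q.$$
Lemma 1, applied with the single projection $I$, gives
$$U\ge\ell_d(\beta^2)+(1-o(1))\Big(\beta q+\frac{\beta^2}2\|\Sigma-I/d\|_{\rm HS}^2\Big).$$
Since $\lambda>\lambda_1$, comparison with (4) proves
$$Q(\alpha)+\delta+\|\Sigma-I/d\|_{\rm HS}^2\le C(\eta+d^{-3}). \tag{9}$$

Put $u_F=S_F/\bar R$ and $u=\sum_{F\in\mathcal T}u_F$. The $u_F$ are independent, centered, and bounded pointwise by $C$. The identity $a-u=(1-R/\bar R)a+\sum_me_m/\bar R$ gives
$$\|a-u\|^2\le C\delta. \tag{10}$$

Thus $\sigma_F=A_F^2/W^2+O(\sqrt{Q(\alpha)+\delta})$ for tight $F$, and $\sigma_F=O(\delta)$ otherwise. We also have $\sum_F\alpha_{mF}^2=1-\|e_m\|^2$ and $\alpha_{mF}=z_mA_F+O(\sqrt{Q(\alpha)})$. Therefore
$$\sum_{F\in\mathcal T,\ F\ni m}A_F^2/W^2=v_m^*+O\big(\sqrt{Q(\alpha)+\delta}\big).$$
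Hoffman's bound [17] states that the distance from $x\ge0$ to a nonempty polyhedron $\{x'\ge0:Kx'=v\}$ is at most $C_K|Kx-v|$. Applied to the description of $\mathcal P$ in Section 3, it gives
$$\operatorname{dist}(\sigma,\mathcal P)^2\le C\big(Q(\alpha)+\delta\big). \tag{11}$$

**Step 3. Construct the orthogonal subspaces.**

From now on assume $\eta\le d^{-3}$, so that the left side of (9) is $O(d^{-3})$.

Since $|a|=1$ and $u$ is bounded, (10) gives $\operatorname{Var}|u|^2\le C\delta$. The terms $|u_F|^2$ and $u_F\cdot u_G$, the latter indexed by unordered pairs, are mutually uncorrelated. Hence
$$\sum_F\operatorname{Var}|u_F|^2+\sum_{F\ne G}\mathbb E(u_F\cdot u_G)^2\le C\delta. \tag{12}$$

Let $T_F=d\,\mathbb E\,u_Fu_F^\top$. Then $\sum_FT_F=d\,\mathbb E\,uu^\top$, which is within $O(d^{-1/2})$ of $I$ in Hilbert–Schmidt norm by (9) and (10). By (12), $\sum_{F\ne G}\operatorname{tr}(T_FT_G)\le Cd^2\delta$. Lemma 2 supplies projections $(\Pi_F)_{F\in\mathcal T}$ with sum $I$ such that
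$$\sum_F\|(I-\Pi_F)u_F\|^2\le Cd\delta,\qquad \|\Pi_Fa-u_F\|^2\le Cd\delta. \tag{13}$$
The second bound follows from the first and (10).

Put $d_F=\operatorname{rank}\Pi_F$, $\mathcal A=\{F:d_F>0\}$, $y_F=|\Pi_Fa|^2$ and $p_F=\mathbb Ey_F=\operatorname{tr}(\Pi_F\Sigma)$. From (12), (13) and (9),
$$\operatorname{Var}y_F\le Cd\delta,\qquad |p_F-d_F/d|\le C\sqrt{d_F}\,d^{-3/2}. \tag{14}$$
In particular, $p_F/d_F=1/d+O(d^{-3/2})$ on $\mathcal A$. Lemma 1 applies to these projections and gives
$$U\ge H(p)+(1-o(1))D-C\delta/d,\qquad D\ge\beta q. \tag{15}$$

**Step 4. Show that rounding to block encoders lowers the loss.**

Orthogonality of the components $S_J$, the definition of $\delta$, and (13) give
$$\|\Pi_FS\|^2=\sum_J\|\Pi_FS_J\|^2=A_F^2+O(d\delta)\qquad(F\in\mathcal T).$$
On the other hand, (14) and $\operatorname{Var}(R^2)\le C\delta$ give
$$\|\Pi_FS\|^2=\mathbb E[y_FR^2]=p_F\,\mathbb ER^2+O(d\delta).$$
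Thus $A_F^2=O(d\delta)$ outside $\mathcal A$, and
$$p_F=\frac{A_F^2}{\sum_{G\in\mathcal A}A_G^2}+O(d\delta)\qquad(F\in\mathcal A).$$

Delete the coefficients $\alpha_{mF}$ with $F\notin\mathcal A$. This does not increase $Q$. For each $m$, the squares of the remaining coefficients sum to $1-O(d\delta)$, where $d\delta=O(d^{-2})$. Rescaling them to sum to one changes each coefficient by $O(d\delta)$.

Call the result $\hat\alpha$. Let $\hat g$ be block encoders with these coefficients and dimensions $d_F$. Their shares satisfy $\hat p=p+O(d\delta)$. Because $Q$ is positive semidefinite and $Q(\alpha)=O(d^{-3})$,
$$Q(\hat\alpha)\le Q(\alpha)+C\sqrt{Q(\alpha)}\,d\delta+C(d\delta)^2\le Q(\alpha)+Cd^{-1/2}\delta.$$
Since $\hat R^2=W^2-Q(\hat\alpha)$, inequality (8) now yields
$$\frac\beta M(\hat R-\bar R)\ge c\delta-(1+o(1))\lambda_1\beta q. \tag{16}$$

For the uniformity term, (3) gives
$$\partial_FH(r)=\beta^2r_F/d_F+O(r_F^3/d_F^3). \tag{17}$$
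On the segment from $p$ to $\hat p$, this equals $\beta^2/d+O(d^{-3/2})$. The common term $\beta^2/d$ cancels because both vectors sum to one. Therefore
$$|H(\hat p)-H(p)|\le Cd^{-3/2}\cdot d\delta=Cd^{-1/2}\delta.$$
Combining this with (15) and (16), and using $\lambda>\lambda_1$, we obtain
$$L(g)-L(\hat g)\ge c(\delta+D). \tag{18}$$

**Step 5. Classify the minimizers.**

At fixed $d$, block encoders have finitely many possible dimension vectors. For each, the loss is continuous on a compact set of coefficients. It therefore attains a minimum over block encoders, and by (18) this is the global minimum.

Let $g$ be any minimizer. By (18), $\delta=D=0$. Thus $e_m=0$, and (13) gives $u_F=\Pi_Fa$. Moreover,
$$\Big\|\sum_mg_{mF}\Big\|=\sum_m\|g_{mF}\|\qquad(F\in\mathcal T).$$
Equality in the triangle inequality forces $g_{mF}=0$ for $F\notin\mathcal A$. For $F\in\mathcal A$ it forces
$$g_{mF}=\alpha_{mF}\theta_F,\qquad \theta_F=S_F/A_F=\Pi_Fa/\sqrt{p_F}.$$
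The first expression for $\theta_F$ shows that it depends only on $s_F$. The second, together with $D=0$, shows that it is uniform on the unit sphere of the range of $\Pi_F$. So $g$ consists of block encoders.

On $\mathcal A$, (14) gives $p_F\ge1/(2d)$, hence $A_F\ge cd^{-1/2}$. Therefore $\alpha_{mF}=z_mA_F+O(d^{-3/2})>0$. This proves result 1.

By (9) and (11), some $\pi\in\mathcal P$ satisfies $|p-\pi|\le Cd^{-3/2}$. It is positive on $\mathcal A$, and (14) gives $|d_F-\pi_Fd|\le C$. This proves result 2.

**Step 6. Determine the dimensions.**

Suppose $\mathcal P=\{\pi\}$. For large $d$, result 2 gives $\mathcal A=\operatorname{supp}\pi$ and $d_F=\pi_Fd+O(1)$. On the segment from $p$ to $\pi$, the derivative (17) is now $\beta^2/d+O(d^{-2})$. Hence
$$H(p)\ge H(\pi)-Cd^{-2}|p-\pi|.$$
Since $\delta=0$, (11) gives $W-R\ge cQ(\alpha)\ge c|p-\pi|^2$. Completing the square,
$$\min L\ge-\frac{\beta W}M+\lambda H(\pi)-Cd^{-4},$$
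where $H$ uses the dimensions of the minimizer.

Apply (4) to these dimensions. Then apply it to a Sainte-Laguë apportionment, whose entries are also $\pi_Fd+O(1)$ because $\min\chi=O(1)$. The latter gives an upper bound on $\min L$, and comparison yields $\chi\le\min\chi+C/d$.

If $\pi$ is rational, all values of $\chi$ lie in $N^{-1}\mathbb Z$ for an integer $N$ independent of $d$. Thus $\chi=\min\chi$ once $d>CN$. ∎

### A.3 Proof of Proposition 2

If $\eta\le d^{-3}$, then (18) gives $\delta\le C\eta$. If $d^{-3}<\eta\le\eta_0$, then (9) gives the same bound. Since $\sum_m\|e_m\|^2\le\delta$, the first inequality follows in both cases. The second follows from (9) and (11). For $\eta>\eta_0$, both inequalities hold because their left sides are bounded independently of $d$.

For finite batches, condition on $a^1$. The average $B^{-1}\sum_je^{\beta a^1\cdot a^j}$ lies in $[e^{-\beta},e^\beta]$. Its mean is within $e^\beta/B$ of $\mathbb E_{a'}e^{\beta a^1\cdot a'}$, and its variance is at most $e^{2\beta}/B$. Taylor's theorem gives $|L_B(g)-L(g)|\le C/B$ for all $g$. Hence $\eta\le L_B(g)-\inf L_B+2C/B$. ∎

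### A.4 Proof of Proposition 3

Let $V=\|\tilde a-\mathbb E\tilde a\|^2$. The alignment term equals
$$\sum_J\Big(\frac1M\sum_m\|g_{mJ}\|^2-\|\tilde a_J\|^2\Big),\qquad\text{and}\qquad \|\tilde a_J\|^2\le\frac{|\cap J|}{M^2}\sum_m\|g_{mJ}\|^2.$$
It is therefore at least $(M/k-1)V$. The inequality is strict if $g_{mJ}\ne0$ for some $m$ and some $J$ with $|\cap J|<k$.

At given $V$, an isotropic Gaussian has maximal entropy. So the surrogate is at least
$$(M/k-1)V-\frac{\lambda d}2\log V+\text{const},$$
which has a minimum at some $V>0$. This value is attained. Choose $F$ with $|F|=k$ and a centered isotropic Gaussian $\xi(s_F)$ of total variance $V$. Set $g_m=(M/k)\xi$ for $m\in F$, and $g_m=0$ otherwise.

Every minimizer thus has $g_{mJ}=0$ whenever $|\cap J|<k$. The only remaining nonempty indices are $J=\{F\}$ with $|F|=k$. ∎
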